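\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Jac}{\mathrm{Jac}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Chaos in Langevin molecular dynamics in the thermodynamic limit\\ and the failure of synchronous coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that Langevin dynamics of a dilute fluid is chaotic in two regimes, uniformly in the number $N$ of particles. The first regime covers smoothly truncated Lennard-Jones interactions at any temperature. For a small density $\rho$ and a friction $\rho^3\ll\gamma\lesssim\rho$, the sum of the positive Lyapunov exponents is asymptotic to
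\[
\frac{N\nu}{2}\left[(d-1)\log\frac1\rho+\log^+\frac{\sqrt\gamma}{\rho}\right],
\]
where $\nu$ is the collision frequency and $d$ the dimension. The first term is the law predicted by kinetic theory, and the second is created by the thermostat. The second regime is the overdamped limit. There the top exponent is bounded below by a positive constant at high temperature, for every nonzero smooth, stable, radial pair potential of finite range. In both regimes, the linearized difference between forced and unforced replicas driven by the same noise grows exponentially.

\smallskip\noindent\emph{Keywords:} Langevin dynamics; Molecular dynamics; Lyapunov exponents; Kolmogorov--Sinai entropy; Thermodynamic limit; Synchronous coupling.
\end{abstract}

\section{Introduction}

Transport coefficients of a molecular system are often computed from its response to a small external force. Thermal fluctuations hide this response. A natural remedy is to simulate the forced and unforced systems with the same random numbers, and to subtract the results. Leimkuhler, Matthews \& Stoltz (2016, Section~3.3) use this \emph{synchronous coupling} to compute the mobility of one particle in a periodic potential, where it removes most of the statistical noise. They also report that it stops working for Lennard-Jones fluids. Darshan, Eberle \& Stoltz (2024) justify the method for globally contractive drifts, and observe numerically that it also fails for an overdamped Lennard-Jones system. This article identifies and quantifies an instability behind such failures.

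We consider $N$ particles of unit mass in the box $(L\mathbb T)^d$, with $d\ge2$, density $\rho=N/L^d$ and potential energy
\[
V(q)=\sum_{1\le i<j\le N}v(q_i-q_j).
\]
They follow either Langevin dynamics with friction $\gamma>0$ and inverse temperature $\beta$,
\begin{equation}\label{eq:lang}
\dd q_t=p_t\,\dd t,\qquad \dd p_t=-\nabla V(q_t)\,\dd t-\gamma p_t\,\dd t+\sqrt{2\gamma/\beta}\,\dd W_t,
\end{equation}
or its overdamped limit
\begin{equation}\label{eq:ovd}
\dd q_t=-\nabla V(q_t)\,\dd t+\sqrt{2/\beta}\,\dd W_t .
\end{equation}
Lyapunov exponents measure whether two nearby trajectories with the same noise approach or separate. Both dynamics contract volumes on average, and a common noise often synchronizes trajectories: see Fahy \& Hamann (1992) and Uberuaga, Anghel \& Voter (2004) for simulations, and Flandoli, Gess \& Scheutzow (2017) for rigorous results. The question is what happens for a fluid, that is, when $N\to\infty$ at fixed density.

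For Hamiltonian dynamics, the expected answer goes back to Krylov (1979). Each collision amplifies perturbations by a factor of order $1/\rho$ in $d-1$ directions. The sum of the positive exponents should therefore be close to $\frac{d-1}{2}N\nu\log(1/\rho)$, where $\nu$ is the collision frequency. Van Beijeren, Dorfman, Posch \& Dellago (1997) derived this law, non-rigorously, from kinetic theory; see also de Wijn (2005). Rigorous work on gases concerns hard spheres (Sinai \& Chernov, 1982; Chernov, 2000). It relies on the fact that hard collisions always defocus, which provides invariant cones. A Lennard-Jones gas has focusing collisions and bound pairs. Even steep, purely repulsive smoothings of dispersing billiards may have stable islands (Turaev \& Rom-Kedar, 1998).

Noise can replace invariant cones. Blumenthal, Xue \& Young (2017) and Blumenthal, Xue \& Yang (2022) obtain sharp estimates for randomly perturbed standard maps and coupled standard maps. Bedrossian, Blumenthal \& Punshon-Smith (2022) prove that the top exponent of certain weakly damped stochastic equations is positive, by relating it to a Fisher information. These results are for a fixed dimension. A large fluid presents a further obstacle: at every instant it contains dense clusters on which the dynamics is not understood, and tangent vectors could concentrate there. We know of no earlier positive lower bound, uniform in $N$, on the exponents of \eqref{eq:lang} or \eqref{eq:ovd}.

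\subsection*{Summary of the results and organization of the paper}

Section~\ref{sec:eq} contains the results on equilibrium dynamics, and Section~\ref{sec:neq} their consequence for coupled nonequilibrium simulations. All proofs are gathered in Section~\ref{sec:proofs}. The contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:krylov} determines the sum of the positive exponents of \eqref{eq:lang} to leading order at low density, uniformly in $N$. It establishes Krylov's law for $\rho^3\ll\gamma\le\rho^2$, and shows how the thermostat changes its coefficient for $\rho^2\ll\gamma\lesssim\rho$. The main step is to show that no Lagrangian subspace can nearly contain the contracting directions of more than a small fraction of the possible collisions (Lemma~\ref{lem:transv}).
\item Theorem~\ref{thm:ovd} shows that the gradient dynamics \eqref{eq:ovd} has a positive exponent at low density and high temperature, again uniformly in $N$. The proof starts from the link between exponents and Fisher information. It bounds this information from below, cell by cell, with an explicit test function.
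\item Corollary~\ref{cor:coupling} deduces that synchronous coupling is exponentially unstable in both regimes.
\end{itemize}
We do not treat the frictions between these two regimes, the deterministic case $\gamma=0$, or time discretizations.

\section{Lyapunov exponents of equilibrium dynamics}\label{sec:eq}

The following assumption is in force throughout.

\medskip\noindent\textsc{Assumption 1.} The potential $v$ is radial, not identically zero, smooth on $\RR^d\setminus\{0\}$, and vanishes for $|x|\ge R$. It is stable: there is $B\ge0$ such that $\sum_{i<j\le k}v(x_i-x_j)\ge-Bk$ for all $k$ and all $x_1,\dots,x_k$. Either $v$ is smooth at the origin, or $v(x)\to+\infty$ as $x\to0$ and $|\nabla^2v|\,\rme^{-\beta v}$ is integrable.

\subsection*{Setting and notation}

We take $L>2R$ and write $n=dN$. The dynamics \eqref{eq:lang} is started from its invariant measure $\mu\propto\rme^{-\beta(V(q)+|p|^2/2)}$, and \eqref{eq:ovd} from the position marginal $\overline\mu$. For well-posedness and ergodicity with singular potentials, see Conrad \& Grothaus (2010) and Herzog \& Mattingly (2019).

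Let $G_{s,t}$, and $G_t=G_{0,t}$, denote the propagator of the linearized equation. This equation is
\[
\dot{\delta q}=\delta p,\quad\dot{\delta p}=-\nabla^2V(q_t)\,\delta q-\gamma\,\delta p\quad\text{for \eqref{eq:lang}},\qquad\qquad \dot{\delta q}=-\nabla^2V(q_t)\,\delta q\quad\text{for \eqref{eq:ovd}}.
\]
The Lyapunov exponents $\lambda_1\ge\lambda_2\ge\cdots$ are defined by
\[
\lambda_1+\dots+\lambda_k=\lim_{t\to\infty}\frac1t\,\EE\log\|{\wedge^k}G_t\|.
\]
By ergodicity they are also the almost sure growth rates (Arnold, 1998). We set
\[
h=\sum_k\max(\lambda_k,0).
\]
For smooth random systems on compact manifolds, this sum is the Kolmogorov--Sinai entropy conditional on the noise (Ledrappier \& Young, 1988).

\subsection{Small frictions}

\noindent\textsc{Assumption 2.} As a function of $r=|x|$, the potential $v$ is real analytic on $(0,R)$.

\medskip
This assumption only serves to show that almost every two-body collision is nondegenerate. In dimension $2$ or $3$, both assumptions hold for the truncated Lennard-Jones potential
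\[
v(r)=4(r^{-12}-r^{-6})\,\rme^{-1/(R^2-r^2)}\,\one_{\{r<R\}}
\]
(see Ruelle, 1969, Section~3.2, for stability). At low density, the rate at which a given particle enters the range of another one is
\[
\nu=\frac{\rho\,|\mathbb S^{d-1}|\,R^{d-1}}{\sqrt{\pi\beta}} .
\]

\begin{theorem}\label{thm:krylov}
Suppose that Assumptions~1 and~2 hold, and fix $\beta>0$ and $\kappa>0$. For every $\eps>0$ there exist $\rho_0,K_0>0$ such that, whenever
\[
\rho\le\rho_0,\qquad K_0\,\rho^3\le\gamma\le\kappa\rho,\qquad L\ge\rho^{-2},
\]
the exponents of \eqref{eq:lang} satisfy
\begin{equation}\label{eq:main}
(1-\eps)\,h_*\le\frac hN\le(1+\eps)\,h_*,\qquad h_*=\frac\nu2\left[(d-1)\log\frac1\rho+\log^+\frac{\sqrt\gamma}{\rho}\right].
\end{equation}
In particular, $\lambda_1\ge(1-\eps)h_*/(2d)$ for all these values of $N$.
\end{theorem}

In this statement the limit $t\to\infty$ is taken first, and $N$ may be arbitrarily large at fixed $\rho$ and $\gamma$. For $d=3$, it gives
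\[
\frac hN\sim\nu\log\frac1\rho\quad\text{if }\rho^3\ll\gamma\le\rho^2,\qquad\qquad \frac hN\sim\frac54\,\nu\log\frac1\rho\quad\text{if }\gamma=\kappa\rho .
\]

\begin{remark}
The lower bound on $\gamma$ has a simple meaning. The noise displaces a particle by about $(\gamma/\rho^3)^{1/2}$ during a free flight, and we ask that this be enough to change its next collision partner.

The second term of $h_*$ comes from perturbations that shift the time of a collision. Without noise, these do not affect the outgoing velocities. With noise, they change the work done by the thermostat during the collision, by an amount of order $\sqrt\gamma$. The next free flight then amplifies this change by $1/\rho$.
\end{remark}

\subsection{Overdamped limit}

\begin{theorem}\label{thm:ovd}
Suppose that Assumption~1 holds and that $v$ is smooth at the origin. There exist $\rho_0>0$ and $N_0$ with the following property. For every $\rho\le\rho_0$ there is $\beta_0>0$ such that, for all $\beta\le\beta_0$ and all $N\ge N_0$, the top exponent of \eqref{eq:ovd} satisfies
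\[
\lambda_1\ge\frac{\beta\rho}{500\,d}\int_{\RR^d}|\nabla v|^2 .
\]
\end{theorem}

The mean Hessian $\EE\nabla^2V=\beta\,\EE[\nabla V\otimes\nabla V]$ is nonnegative, and the sum of all the exponents is $-\beta\,\EE|\nabla V|^2<0$. The dynamics is thus contracting on average, and the instability is due to the fluctuations of the Hessian.

\section{Nonequilibrium dynamics and synchronous coupling}\label{sec:neq}

Let $F\in\RR^n$ be a unit force acting on one particle along a coordinate axis, as in a computation of mobility. Let $X_t^\eta$ solve \eqref{eq:lang} or \eqref{eq:ovd} with $-\nabla V$ replaced by $-\nabla V+\eta F$. The equilibrium initial state and the noise are the same for all $\eta$. Synchronous coupling is based on the quotient $(X^\eta_t-X^0_t)/\eta$, whose limit in the linear response regime is $\Delta_t=\partial_\eta X_t^\eta|_{\eta=0}$. When the drift is contractive, $\Delta_t$ stays bounded.

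\begin{corollary}\label{cor:coupling}
In the setting of Theorem~\ref{thm:krylov} (with $\eps<1$) or of Theorem~\ref{thm:ovd}, for every $0<\lambda<\lambda_1$,
\[
\limsup_{t\to\infty}\PP\big(|\Delta_t|\ge\rme^{\lambda t}\big)>0 .
\]
Hence $\limsup_{t\to\infty}t^{-1}\log\EE|\Delta_t|^a\ge a\lambda_1$ for every $a>0$, with a lower bound on $\lambda_1$ that does not depend on $N$.
\end{corollary}

\section{Proofs of the results}\label{sec:proofs}

\subsection{Some useful results}

\subsubsection{Correlation functions}

For $k\le N$ particles in the box, denote by $V_k$ the potential energy and let $Z_k=\int\rme^{-\beta V_k}$. The $s$-point correlation function $\varrho_k^{(s)}$ is $k!/(k-s)!$ times the marginal density of $s$ positions. The next lemma is a version of the classical Kirkwood--Salsburg estimates (Ruelle, 1969, Chapter~4).

\begin{lemma}\label{lem:corr}
Fix $\beta_*>0$. There is $C$ such that, for $\beta\le\beta_*$ and $\rho$ small enough,
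\[
\varrho_N^{(s)}\le(C\rho)^s\quad(s\ge1),\qquad
\varrho_N^{(s)}\le(1+C\rho)\rho^s\rme^{-\beta V_s}\quad(s=2,3),\qquad
\frac{L^{2d}Z_{N-2}}{Z_N}\ge1-C\rho .
\]
\end{lemma}

\begin{proof}
Integrating the last particle only outside the range of the others gives $z_k:=kZ_{k-1}/Z_k\le\rho/(1-C\rho)$. Stability carries over to the torus by periodic replication. Any $s$ points can therefore be labelled so that $U=\sum_{j\ge2}v(x_1-x_j)\ge-2B$. With $\phi=\rme^{-\beta v}-1$, expanding the interaction of $x_1$ with the integrated particles gives
\[
\varrho_k^{(s)}(x_1,\dots,x_s)=z_k\,\rme^{-\beta U}\sum_{j\ge0}\frac1{j!}\int\prod_{a=1}^j\phi(x_1-y_a)\,\varrho_{k-1}^{(s-1+j)}(x_2,\dots,x_s,y)\,\dd y .
\]
Let $\xi=2\rme^{2\beta_*B}\rho$. For small $\rho$ we have $z_k\rme^{2\beta B}\rme^{\xi\|\phi\|_{L^1}}\le\xi$. Induction on $k$ then gives $\varrho_k^{(s)}\le\xi^s$ for all $s$.

It follows that $\EE_k\prod_l(1+g(q_l))\le\rme^{\xi\|g\|_{L^1}}$ for any $g$, where $\EE_k$ is the Gibbs expectation for $k$ particles. With $g(y)=\exp(-\beta\sum_{a\le s}v(x_a-y))-1$,
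\[
\varrho_N^{(s)}(x)=z_N\cdots z_{N-s+1}\,\rme^{-\beta V_s(x)}\,\EE_{N-s}\prod_l(1+g(q_l)),
\]
which gives the second bound. With $g=\phi(x-\cdot)$, integration over $x$ gives $Z_k/Z_{k-1}\le L^d\rme^{C\rho}$, and the third bound follows.
\end{proof}

\subsubsection{Volumes of Lagrangian subspaces}

For a matrix $A$ with singular values $s_k(A)$, set
\[
\cV(A)=\sum_k\log^+s_k(A)=\max_{k\ge0}\log\|{\wedge^k}A\|.
\]
This quantity is subadditive under products and additive under direct sums. Let $J$ be the standard symplectic matrix on $\RR^{2n}$. If $A$ is symplectic, $J$ exchanges its right singular subspaces for the values $s$ and $1/s$, and $\cV(A^{-1})=\cV(A)$. A subspace $P$ is Lagrangian if $P^\perp=JP$. We write $\Jac(A|P)$ for the factor by which $A$ multiplies volumes in $P$.

\begin{lemma}\label{lem:volume}
Let $G=G_0\oplus G_1\oplus\dots\oplus G_g$ be symplectic and block diagonal for a partition of the particles, with $G_1,\dots,G_g$ acting on pairs. Fix $0<\alpha<1$. For $a\ge1$, let $Y_a$ be the span of the right singular vectors of $G_a$ with singular value less than $\alpha$. Let $P$ be Lagrangian, and suppose that every unit vector of $Y_a$ is at distance at least $\alpha$ from $P+Y_1+\dots+Y_{a-1}$. Then
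\[
\log\Jac(G|P)\ge\sum_{a=1}^g\cV(G_a)-\cV(G_0)-8dg\log(1/\alpha).
\]
\end{lemma}

\begin{proof}
Let $Y=\bigoplus Y_a$, $X=JY$ and $Z=(X\oplus Y)^\perp$. These spaces are mutually orthogonal and invariant under $G^TG$, and $r=\dim Y\le2dg$. Let $y$ be the unit multivector of $Y$. By the Gram--Schmidt procedure, the unit multivector $\omega'$ of any subspace of $P$ satisfies
\begin{equation}\label{eq:wedge}
|\omega'\wedge y|\ge\alpha^r .
\end{equation}
For the unit multivector $\omega$ of $P$ itself, this says that the orthogonal projection $Y\to P^\perp$ has Jacobian at least $\alpha^r$. Applying $J$, the same holds for the projection $X\to P$.

Write $\omega=\omega_2\wedge\omega_1$, where the unit multivectors $\omega_1$ and $\omega_2$ represent $P\cap X^\perp$ and its orthogonal complement in $P$. The component of $\omega$ in $({\wedge^r}X)\wedge({\wedge^{n-r}}Z)$ is $(\pi_X\omega_2)\wedge(\pi_Z\omega_1)$, where $\pi_X,\pi_Z$ are the orthogonal projections. We have just seen that $|\pi_X\omega_2|\ge\alpha^r$. Moreover, $|\pi_Z\omega_1|=|\omega_1\wedge y|\ge\alpha^r$ by \eqref{eq:wedge}.

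The image of this component under $G$ is orthogonal to the images of the other components. Now $G$ multiplies the volume in $X$ by at least $\alpha^{2dg}\exp\sum_{a\ge1}\cV(G_a)$. It multiplies volumes of any dimension in $Z$ by at least $\alpha^{2dg}\rme^{-\cV(G_0)}$. The claim follows.
\end{proof}

\subsection{Two-body collisions}\label{sec:twobody}

The relative coordinates $x=q_1-q_2$ and $w=p_1-p_2$ of two particles alone satisfy
\begin{equation}\label{eq:rel}
\dd x=w\,\dd t,\qquad\dd w=-2\nabla v(x)\,\dd t-\gamma w\,\dd t+\sigma\,\dd\widetilde W,\qquad\sigma=2\sqrt{\gamma/\beta},
\end{equation}
where $\widetilde W$ is a standard Brownian motion. \emph{Incoming data} are pairs $(x,w)$ with $|x|=R$ and $x\cdot w<0$. They carry the flux measure $R^{-1}|x\cdot w|\,\dd S(x)\,\mathcal M(\dd w)$, where $\mathcal M$ is the centred Gaussian law with covariance $(2/\beta)\mathrm{Id}$. The total flux is $\nu/\rho$.

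We call $(x,w)$ \emph{nondegenerate} if the Hamiltonian trajectory ($\gamma=0$) leaves the ball of radius $R$, with some velocity $w_+$, and $\Gamma^0=\partial w_+/\partial x$ has rank $d-1$. This is the largest possible rank. Indeed, invariance under time shifts and conservation of energy give
\begin{equation}\label{eq:null}
\Gamma^0w=0,\qquad w_+^T\Gamma^0=0 .
\end{equation}
Nondegenerate data therefore form an open set.

\begin{lemma}\label{lem:scatter}
\emph{(i)} Almost all incoming data are nondegenerate.

\emph{(ii)} Let $\cK$ be a compact set of nondegenerate data. Let $t_*$ be a time at which all the corresponding Hamiltonian trajectories have left the ball of radius $2R$. For every $\eps>0$ there is $C_*$ such that, for small $\gamma$ and any initial datum in $\cK$, the matrix $\Gamma=\partial w(t_*)/\partial x(0)$ of \eqref{eq:rel} satisfies, with probability at least $1-\eps$,
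\begin{equation}\label{eq:sv}
C_*^{-1}\le s_{d-1}(\Gamma)\le s_1(\Gamma)\le C_*,\qquad C_*^{-1}\sqrt\gamma\le s_d(\Gamma)\le C_*\sqrt\gamma .
\end{equation}
\end{lemma}

\begin{proof}
(i) Let $b\in(0,R)$ be the impact parameter, $u=4/|w|^2$, and $\Theta$ the deflection angle. Apart from the zero in \eqref{eq:null}, the singular values of $\Gamma^0$ are $|w|\,|\partial_b\Theta|$ and, $d-2$ times, $|w|\,|\sin\Theta|/b$.

The distance $r$ of closest approach is the largest root of $b^2=r^2(1-uv(r))$. By Sard's theorem this root is simple for almost all $(b,u)$. In that case the trajectory leaves the ball, and
\[
\Theta=\pi-2\sqrt{1-uv(r)}\int_1^\infty\frac{\dd t}{t^2\sqrt{(1-t^{-2})(1-u\,g(r,t))}},\qquad g(r,t)=\frac{v(rt)-t^{-2}v(r)}{1-t^{-2}} .
\]
For fixed $r$, the admissible values of $u$ are those with $uv(r)<1$ and $u\sup_tg(r,t)<1$. They form an interval $[0,u_r)$, on which $\partial_r\Theta$ is analytic in $u$. First-order perturbation of the straight trajectory gives
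\[
\partial_r\Theta=-\tfrac u2\,a''(r)+\mathrm O(u^2),\qquad a(r)=\int_\RR v\big(\sqrt{r^2+t^2}\big)\,\dd t .
\]
The function $a$ is smooth on $(0,\infty)$, vanishes for $r\ge R$, and is analytic on $(0,R)$ by Assumption~2. It is not identically zero, since the Abel transform is injective. Hence $a''(r)\neq0$ for almost all $r\in(0,R)$, and so $\partial_r\Theta\ne0$ for almost all admissible $(r,u)$. This also implies $\sin\Theta\ne0$ almost everywhere. Finally, $(r,u)\mapsto(b,u)$ is a local diffeomorphism at simple roots, which proves (i).

(ii) Let $x^0(t)$ be the Hamiltonian trajectory, and $\Phi(t)$ the tangent propagator of \eqref{eq:rel}. By Gronwall's lemma, the trajectory and $\Phi$ differ from their Hamiltonian counterparts by $\mathrm O(\sigma)$ in probability, uniformly on $[0,t_*]$ and on $\cK$. In particular $\Gamma=\Gamma^0+\mathrm O(\sigma)$, which gives the first part of \eqref{eq:sv}. We compute the determinant in bases adapted to \eqref{eq:null}. This shows that $s_d(\Gamma)$ is comparable to $|w_+^T\Gamma w(0)+\mathrm O(\sigma^2)|$.

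The vector $z=(w,-2\nabla v(x))$ solves the linearized equation with the additional forcing $(\sigma\,\dd\widetilde W,0)+\mathrm O(\gamma)\,\dd t$. Its second component vanishes at times $0$ and $t_*$. Duhamel's formula therefore gives
\[
0=\Gamma w(0)+\sigma\Big[\Phi(t_*)\int_0^{t_*}\Phi(t)^{-1}(\dd\widetilde W_t,0)\Big]_2+\mathrm O(\gamma).
\]
Along the Hamiltonian flow, $|w_+|^2/2=|w(t)|^2/2+2v(x(t))$, so that $w_+^T\,\partial w_+/\partial x(t)=2\nabla v(x^0(t))^T$. Consequently
\[
\sigma^{-1}w_+^T\Gamma w(0)\longrightarrow-2\int_0^{t_*}\nabla v(x^0(t))\cdot\dd\widetilde W_t
\]
in probability as $\gamma\to0$, uniformly on $\cK$. The limit is a centred Gaussian variable. Its variance is continuous in the datum, and positive because $\Gamma^0\ne0$. This proves the second part of \eqref{eq:sv}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:krylov}}

It suffices to prove that $h/(Nh_*)\to1$ along any sequence with $\rho\to0$, $\gamma/\rho^3\to\infty$, $\gamma\le\kappa\rho$ and $L\ge\rho^{-2}$.

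Fix a small $\eps>0$. Choose a compact set $\cK$ of nondegenerate data carrying a fraction at least $1-\eps$ of the flux, and take $t_*,C_*$ from Lemma~\ref{lem:scatter}. We will then choose a large $K$, and finally small $\tau$ and $\alpha$, with $\kappa\tau\le1$. Constants $C$ may depend on $\eps$, $\cK$ and $K$, but not on $\tau$, $\alpha$, $\rho$, $\gamma$ or $N$. Constants $C_d$ depend only on $d$. The symbols $\mathrm o(\cdot)$ and $\mathrm O(\cdot)$ refer to the limit along the sequence, with all the other parameters fixed.

\paragraph{Reduction to one time window.}
Set
\[
T=\frac\tau\rho,\qquad m=\frac{N\nu T}2,\qquad\Lambda=(d-1)\log T+\log^+(T\sqrt\gamma).
\]
Here $T$ is a small fraction of the mean free time, and $m$ is a fixed multiple of $\tau N$. Also $\gamma T\le\kappa\tau$ and $m\Lambda\sim TNh_*$. We use the tangent coordinates $(\delta q,T\delta p)$, and write $G$ for the matrix of $\rme^{\gamma T/2}G_T$ in these coordinates. It is symplectic.

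By subadditivity, $Th\le\EE\,\cV(G)$. For a lower bound, we follow the images of a fixed Lagrangian subspace over successive windows. These images are Lagrangian and are determined by the past. Since $h\ge\lambda_1+\dots+\lambda_n$ and $n\gamma T=\mathrm O(N)$, we obtain
\begin{equation}\label{eq:window}
\inf_P\,\EE\log\Jac(G|P)-\mathrm O(N)\le Th\le\EE\,\cV(G).
\end{equation}
The infimum is over random Lagrangian subspaces $P$ such that $(q_0,p_0)$ has law $\mu$ and $(q_0,p_0,P)$ is independent of the noise on $[0,T]$. We fix such a $P$. All the estimates below are uniform in $P$.

\paragraph{Regular pairs.}
Two particles are \emph{in contact} when their distance is at most $R$. For each pair $e=\{i,j\}$, run the two-body dynamics of $i$ and $j$ with their own initial states and noises, ignoring all the other particles. We call $e$ \emph{regular} if the following conditions hold.
\begin{enumerate}
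\item[(R1)] For $l=i,j$, we have $|p_l(0)|\le K$ and $\sqrt{2\gamma/\beta}\,\sup_{t\le T}|W_l(t)|\le\tau^{1/4}$.
\item[(R2)] The first contact occurs at a time $s_e\in(0,T-t_*]$, with incoming data in $\cK$.
\item[(R3)] The matrix $\Gamma$ of the interval $[s_e,s_e+t_*]$ satisfies \eqref{eq:sv}.
\end{enumerate}
Let $\cR$ be the set of regular pairs. Under (R1), the velocities vary by at most $C\tau^{1/4}$ on any interval without contact. On $[s_e,s_e+t_*]$, the relative motion stays within $C\tau^{1/4}$ of the Hamiltonian one. Since $L\gg T$, it follows for small $\tau$ that a regular pair has speeds at most $C$ and has no contact after time $s_e+t_*$.

Let $G_e$ be the analogue of $G$ for the two-body dynamics of $e$. In our coordinates, free motion has the propagator
\[
F_t=\begin{pmatrix}\mathrm{Id}&\vartheta(t)\,\mathrm{Id}\\0&\rme^{-\gamma t}\,\mathrm{Id}\end{pmatrix},\qquad\vartheta(t)=\frac{1-\rme^{-\gamma t}}{\gamma T}\in[0,1],\qquad\vartheta'(t)\ge\frac1{3T} .
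\]
It is bounded on $[0,T]$, and so is its inverse. For a regular pair, $G_e$ acts on the centre of mass by $\rme^{\gamma T/2}F_T$. It acts on the relative coordinates by
\[
\rme^{\gamma T/2}F_{T-s_e-t_*}\,M\,F_{s_e},\qquad M=\begin{pmatrix}M_{11}&M_{12}/T\\T\Gamma&M_{22}\end{pmatrix},
\]
where the blocks $M_{ab}$ are bounded by $C$. The matrix $M^{-1}$ has the same form. This has two consequences.

First, (R3) and Weyl's inequalities for singular values give
\begin{equation}\label{eq:pairgrowth}
|\cV(G_e)-\Lambda|\le C .
\end{equation}

Second, let $Y_e$ be the span of the right singular vectors of $G_e$ with singular value less than $\alpha$. For small $\alpha$, this space lies in the relative coordinates. The first block row of $M^{-1}$ is bounded, so the position component of $F_{s_e}y$ is at most $C\alpha$ for every unit $y\in Y_e$. Hence such a $y$ is within $C\alpha$ of a vector
\begin{equation}\label{eq:vertical}
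y_e(a)=\begin{cases}(-\vartheta(s_e)a,\ a)&\text{on particle }i,\\ (\vartheta(s_e)a,\ -a)&\text{on particle }j,\\0&\text{elsewhere},\end{cases}\qquad a\in\RR^d,\quad C^{-1}\le|a|\le C .
\end{equation}

\paragraph{Counting collisions.}
A pair is \emph{isolated} if, in the $N$-particle dynamics, neither of its particles has a contact with a third one during $[0,T]$. In that case $G_e$ is a diagonal block of $G$. A \emph{contact interval} of $\{i,j\}$ is a connected component of $\{t\in[0,T]:|q_i(t)-q_j(t)|\le R\}$, again in the $N$-particle dynamics. Let $\cN$ be the total number of contact intervals.

\begin{lemma}\label{lem:count}
We have $\EE\,\cN\le(1+\mathrm o(1))m$. For $K$ large and $\tau$ small, the expected number of regular isolated pairs is eventually at least $(1-4\eps)m$.
\end{lemma}

\begin{proof}
Let $r(t)=|q_i(t)-q_j(t)|$. Every contact interval not containing $0$ is preceded by a downward crossing of $(R,R+a)$, for all small $a$. The number of contact intervals of $\{i,j\}$ is thus at most
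\[
\one_{\{r(0)\le R\}}+\liminf_{a\to0}\frac1a\int_0^T(\dot r)_-\,\one_{\{R<r<R+a\}}\,\dd t .
\]
Fatou's lemma, stationarity and Lemma~\ref{lem:corr} give $\EE\,\cN\le C\rho N+(1+C\rho)m$.

For the second claim, consider first two particles alone, with uniform positions and Maxwellian momenta. Before contact, their relative position is $y+X(t)$. Here $y$ is the initial relative position, and $\dot X=w$ is a stationary Ornstein--Uhlenbeck process with law $\mathcal M$, independent of $y$. On $(0,T)\times\{|x|=R\}$, the map
\begin{equation}\label{eq:area}
(s,x)\mapsto y=x-X(s)\qquad\text{has Jacobian}\qquad R^{-1}|x\cdot w(s)| .
\end{equation}
Under (R1), the velocity is nearly constant. Every $(s,x)$ with $(x,w(s))\in\cK$ is then the first contact of the corresponding $y$. For fixed $s$, the noise increments after time $s$ are independent of $w(s)$, so Lemma~\ref{lem:scatter}(ii) applies to (R3). By Doob's inequality, (R1) fails with probability at most $2\PP(|p_1|>K)+C\sqrt\tau$. The area formula therefore shows that, for $K$ large and $\tau$ small, the pair is regular with probability at least $(1-3\eps)L^{-d}T\nu/\rho$.

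Now run, independently, a stationary system of $N-2$ particles. Its law is translation invariant. The $R$-neighbourhood of a path has volume at most $C(1+\text{length})$. Given a regular trajectory of the pair, the probability that the pair has a contact with this system is thus at most
\[
CNL^{-d}\big(1+T+T\,\EE|p_3|\big)\le C(\rho+\tau).
\]
If there is no such contact, the two systems together solve the $N$-particle equation. On this event, the density of $\mu$ with respect to the product initial law equals $L^{2d}Z_{N-2}/Z_N\ge1-C\rho$. Summing over the $N(N-1)/2$ pairs gives the claim.
\end{proof}

The next lemma is the only place where the condition $\gamma/\rho^3\to\infty$ is used.

\begin{lemma}\label{lem:copies}
We have $\EE|\cR|\le C\tau N$. Let $\cR_1,\cR_2$ be the sets of regular pairs for the same initial state and two independent noises. Then, for $0<c\le1$,
\[
\EE\sum_{i=1}^N\#\big\{(e,f)\in\cR_1\times\cR_2:\ i\in e\cap f,\ |s_e-s_f|\le cT\big\}\le Cc\,\tau^2N+\mathrm o(N).
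\]
\end{lemma}

\begin{proof}
Fix the initial momenta and the noises, which are independent of the initial positions. By \eqref{eq:area}, the relative positions for which a pair is regular, with $s_e$ in a given interval $I$, have volume at most $C|I|$. With Lemma~\ref{lem:corr}, this gives the first bound. It also shows that the terms with $e\ne f$ contribute at most $C\rho^3L^d\,T\cdot cT=Cc\,\tau^2N$.

Consider next the terms with $e=f$. Let $\pi$ be the probability that the pair is regular, given its initial state. Fix $c'>0$ and write $\pi=\pi_1+\pi_2$, according to whether $s_e<c'T$ or $s_e\ge c'T$. Since $\pi^2\le2\pi_1+2\pi\sup\pi_2$, these terms contribute at most $C\tau N(c'+\sup\pi_2)$. It remains to show that $\sup\pi_2\to0$ for fixed $c'$.

If the pair is regular and $s_e\ge c'T$, then $|y+X(k)|\le C$ for some integer $k\in[c'T/2,T]$. Given the initial state, $y+X(k)$ is Gaussian, with covariance comparable to $\Sigma^2\,\mathrm{Id}$, where
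\[
\Sigma^2=\gamma T^3\to\infty .
\]
The means of these variables lie on a line. They are spaced at least $1/C$ apart, since $|w(0)|\ge1/C$ for a regular pair. Summing the Gaussian densities over $k$ gives $\pi_2=\mathrm O(\Sigma^{1-d})\to0$.
\end{proof}

\paragraph{Transversality.}
For a pair $e$, define
\[
P_e=P+\sum_{f\in\cR,\ f\cap e=\emptyset}Y_f .
\]
We call $e\in\cR$ \emph{exceptional} if some unit vector of $Y_e$ is at distance less than $\alpha$ from $P_e$.

\begin{lemma}\label{lem:transv}
For $\tau$ and $\alpha$ small enough, the expected number of exceptional pairs is eventually at most $\eps m$.
\end{lemma}

\begin{proof}
\emph{Resampling.} Let primes refer to an independent copy of the noise, with the same initial state and the same $P$. The space $P_e$ does not depend on the noises of the particles of $e$. The event $\{e\in\cR\}$ and the space $Y_e$ depend on no other noise. We may therefore replace these two noises by their copies without changing the probability that $e$ is exceptional. Moreover,
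\[
P_e\subset P_*:=P+\sum_{f\in\cR}Y_f .
\]
By \eqref{eq:vertical}, it suffices to count the pairs $e\in\cR'$ for which there is a unit vector $a_e$ such that $y_e:=y'_e(a_e)$ is within $C\alpha$ of $P_*$. We choose the $a_e$ measurably. Let $\EE'$ denote the expectation over the primed noise only, for which $P_*$ is fixed.

\emph{Truncation.} Let $b_i=\EE'\#\{e\in\cR':i\in e\}$. Lemma~\ref{lem:copies} with $c=1$ gives $\sum_i\EE b_i^2\le C\tau^2N+\mathrm o(N)$. Fix $A\ge1$, and discard the pairs containing a particle with $b_i>A\tau$. Their expected number is at most $C\tau N/A+\mathrm o(N)$. Let $\mathcal X$ be the set of pairs that remain to be counted, and define
\[
u_i=\EE'\#\{e\in\mathcal X:i\in e\}\le A\tau,\qquad S=\EE'\sum_{e\in\mathcal X}y_ey_e^T .
\]
Each $y_e$ has norm at most $2$ and is supported on two particles. Hence $\|S\|\le4A\tau$. We now estimate the Hilbert--Schmidt norm of $S^{1/2}JS^{1/2}$ from both sides.

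\emph{Upper bound.} Let $\Pi$ be the orthogonal projection on $P_*$. The symplectic form vanishes on $P$, which has codimension at most $2d|\cR|$ in $P_*$. The contraction $\Pi J\Pi$ therefore has rank at most $4d|\cR|$. Also,
\[
\|(1-\Pi)S^{1/2}\|_{\rm HS}^2=\EE'\sum_{e\in\mathcal X}|(1-\Pi)y_e|^2\le C\alpha^2A\tau N .
\]
Writing $J=\Pi J\Pi+(1-\Pi)J+\Pi J(1-\Pi)$, we obtain
\begin{equation}\label{eq:HSup}
\EE\,\|S^{1/2}JS^{1/2}\|_{\rm HS}^2\le CA^2\tau^2\big(\EE|\cR|+\alpha^2N\big)\le CA^2\tau^2N(\tau+\alpha^2).
\end{equation}

\emph{Lower bound.} Let $\mathcal X_1,\mathcal X_2$ be two copies of $\mathcal X$, independent under $\EE'$. Then
\[
\|S^{1/2}JS^{1/2}\|_{\rm HS}^2=\EE'\sum_{e\in\mathcal X_1,\ f\in\mathcal X_2}(y_e\cdot Jy_f)^2 .
\]
By \eqref{eq:vertical},
\[
|y_e\cdot Jy_f|=|e\cap f|\;|\vartheta(s_e)-\vartheta(s_f)|\;|a_e\cdot a_f| .
\]
The middle factor is at least $c/3$ when $|s_e-s_f|>cT$. For each particle $i$, the nonnegative $d\times d$ matrix $\EE'\sum_{e\in\mathcal X,\,e\ni i}a_ea_e^T$ has trace $u_i$. Therefore
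\[
\EE'\sum_{\substack{e\in\mathcal X_1,\ f\in\mathcal X_2\\ i\in e\cap f}}(a_e\cdot a_f)^2=\Big\|\EE'\sum_{e\in\mathcal X,\ e\ni i}a_ea_e^T\Big\|_{\rm HS}^2\ge\frac{u_i^2}d .
\]
We sum this over $i$. The terms with $|s_e-s_f|\le cT$ are bounded by Lemma~\ref{lem:copies}, and the others by \eqref{eq:HSup}. This gives
\[
\sum_i\EE u_i^2\le C\tau^2N\Big[c+\frac{A^2(\tau+\alpha^2)}{c^2}\Big]+\mathrm o(N).
\]
By the Cauchy--Schwarz inequality, the expected number of exceptional pairs is at most
\[
C\tau N\Big[\frac1A+\Big(c+\frac{A^2(\tau+\alpha^2)}{c^2}\Big)^{1/2}\Big]+\mathrm o(N).
\]
We conclude by choosing $A$ large, then $c$ small, and finally $\tau$ and $\alpha$ small.
\end{proof}

\paragraph{The remaining particles.}
For the other particles we only need a crude bound, valid for clusters of any size.

\begin{lemma}\label{lem:crude}
Let $I$ be a set of particles having no contact with the other particles during $[0,T]$. Let $G_I$ be the corresponding block of $G$, and $\cN_I$ the number of contact intervals within $I$. Then
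\[
\cV(G_I)\le C_d\Big(N+\cN_I\log T+\int_0^T\sum_{i<j}\one_{\{|q_i-q_j|\le R\}}\big(1+|\nabla^2v(q_i-q_j)|\big)\,\dd t\Big).
\]
\end{lemma}

\begin{proof}
Let $\ell_i(t)=\min\big(T,1+\mathrm{dist}(t,\mathcal T_i)\big)$, where $\mathcal T_i$ is the set of times in $[0,T]$ at which $i$ is in contact with another particle. We use the moving coordinates $(\ell_i^{-1/2}\delta q_i,\ \ell_i^{1/2}\delta p_i)$.

We have $|\dot\ell_i|\le1$, and $\ell_i=\ell_j=1$ when $i$ and $j$ are in contact. In these coordinates, the matrix of the linearized equation therefore has trace norm at most
\[
C_d\Big(\sum_{i\in I}(\ell_i^{-1}+\gamma)+\sum_{i<j}|\nabla^2v(q_i-q_j)|\Big).
\]
By Liouville's formula, the time integral of this trace norm bounds $\cV$ of the propagator. If particle $i$ takes part in $\cN_i$ contact intervals, then
\[
\int_0^T\ell_i^{-1}\,\dd t\le1+|\mathcal T_i|+2\cN_i\log T .
\]
Finally, we return to $\ell_i=T$ at both ends of the window. This costs at most $C_d\log T$ for each particle with $\cN_i\ge1$, and nothing for the others.
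\end{proof}

\paragraph{Conclusion of the proof.}
Call a pair \emph{good} if it is regular, isolated and not exceptional. Good pairs are disjoint. Let $g$ be their number, and $I$ the set of all the other particles. Lemmas~\ref{lem:count} and~\ref{lem:transv} give, eventually,
\[
(1-5\eps)m\le\EE g\le(1+\eps)m,\qquad\EE\,\cN_I\le\EE\,\cN-\EE g\le6\eps m .
\]
By stationarity and Lemma~\ref{lem:corr}, the integral in Lemma~\ref{lem:crude} has expectation $\mathrm O(\rho TN)=\mathrm O(N)$. Hence
\[
\EE\,\cV(G_I)\le C_d\,\eps m\log T+\mathrm O(N).
\]
Lemma~\ref{lem:volume} applies to the good pairs, with $G_0=G_I$. Together with \eqref{eq:pairgrowth}, it yields
\[
g\Lambda-\cV(G_I)-\mathrm O(N)\le\log\Jac(G|P)\le\cV(G)\le g\Lambda+\cV(G_I)+\mathrm O(N).
\]
Now $N=\mathrm O(m)$ and $\Lambda\ge\log T\to\infty$. By \eqref{eq:window}, we conclude that $\limsup|Th/(m\Lambda)-1|\le C_d\,\eps$. Since $\eps$ is arbitrary, this proves \eqref{eq:main}. The bound on $\lambda_1$ follows from $h\le2n\max(\lambda_1,0)$. \qed

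\subsection{Proof of Theorem~\ref{thm:ovd}}

We assume $\beta\le1$, and write $H=\nabla^2V$ and $E_v=\int|\nabla v|^2$.

\paragraph{An entropy balance.}
We rescale time, so that the top exponent becomes $\beta\lambda_1$, and add an independent noise $W'$ to the linearized equation:
\[
\dd q=-\beta\nabla V(q)\,\dd t+\sqrt2\,\dd W,\qquad\dd\delta=-\beta H(q)\,\delta\,\dd t+\sqrt2\,\dd W' .
\]
Initially, $q$ has law $\overline\mu$ and $\delta$ is an independent standard Gaussian vector. Let $f_t(q,\delta)$ be the density of $(q_t,\delta_t)$ with respect to $\overline\mu(\dd q)\,\dd\delta$. Integrals below are taken against this measure.

The equation is uniformly elliptic, with a smooth drift that is linear in $\delta$. The density $f_t$ is thus smooth and positive, with Gaussian decay in $\delta$. By reversibility,
\[
\partial_tf=\Delta_qf-\beta\nabla V\cdot\nabla_qf+\Delta_\delta f+\beta\,\mathrm{div}_\delta(H\delta\,f).
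\]
Set $\mathcal S=-\int f\log f$, $\mathcal I_q=\int|\nabla_qf|^2/f$, $\mathcal I_\delta=\int|\nabla_\delta f|^2/f$, and $\mathcal I=\mathcal I_q+\mathcal I_\delta$. Integration by parts gives
\begin{equation}\label{eq:balance}
\frac{\dd\mathcal S}{\dd t}=\mathcal I-\beta\,\EE\,\mathrm{Tr}\,H=\mathcal I-\beta^2\,\EE|\nabla V|^2 .
\end{equation}
This is a finite-time counterpart of the identity of Bedrossian \emph{et al.} (2022, Proposition~1.4), itself related to the entropy of Furstenberg (1963). By Lemma~\ref{lem:corr},
\begin{equation}\label{eq:force}
\EE|\nabla V|^2\le(1+C\rho+C\beta)\,N\rho E_v .
\end{equation}

Comparing $f_t(q,\cdot)$ with the density proportional to $(1+|\delta|)^{-n-1}$ gives $\mathcal S(t)\le(n+1)\,\EE\log(1+|\delta_t|)+C_n$. Given the path of $q$, the second moment of $\delta_t$ is at most $n(1+2t)\sup_{s\le t}\|G_{s,t}\|^2$. By stationarity, this supremum has the same law as $\sup_{s\le t}\|G_{-s,0}\|^2$. Since $H$ is bounded, Kingman's theorem gives
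\begin{equation}\label{eq:Sup}
\limsup_{t\to\infty}\frac{\mathcal S(t)}t\le(n+1)\,\beta\max(\lambda_1,0).
\end{equation}
Our goal is therefore to show that $\mathcal I$ exceeds $\beta^2N\rho E_v$ by a fixed factor, on average in time.

Let $\psi(q,\delta)$ be a bounded test function. Expanding $\int f\,|\nabla\log f-\beta\nabla\psi|^2\ge0$ and using the equation for $f$, we get
\begin{equation}\label{eq:var}
\mathcal I\ge-2\beta\frac{\dd}{\dd t}\EE\psi+\beta^2\,\EE\,\Xi[\psi]-\beta^2\,\EE|\nabla_\delta\psi|^2,\qquad\Xi[\psi]=-2H\delta\cdot\nabla_\delta\psi-|\nabla_q\psi|^2 .
\end{equation}
The function $\psi$ constructed below is smooth outside finitely many subspaces of codimension at least $3$, and belongs to $H^1_{\rm loc}$. It is therefore admissible in \eqref{eq:var}.

\paragraph{A test function for $k$ tangent vectors.}
Let $g(X)=\rme^{-X^2/2}$ and
\[
\Phi(X,Y)=-XY-\tfrac1{40}(2+XY)\big(g(X)+g(Y)\big).
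\]
Consider $\delta_1,\dots,\delta_k\in\RR^d$, not all equal, with mean $\bar\delta$ and variance $s^2=k^{-1}\sum_l|\delta_l-\bar\delta|^2$. For $e\in\mathbb S^{d-1}$ and a parameter $\eps_0\in(0,1)$, set
\[
x_l=e\cdot(\delta_l-\bar\delta),\qquad s_e^2=\frac1k\sum_l\Big(x_l^2+\eps_0|\delta_l-\bar\delta-x_le|^2\Big),\qquad X_l=\frac{x_l}{s_e},
\]
and define
\[
\varphi_{ij}(e,\delta)=\Phi(X_i,X_j),\qquad D_{ij}=\tfrac12\,(x_i-x_j)\;e\cdot(\nabla_{\delta_i}-\nabla_{\delta_j}).
\]
The function $\varphi_{ij}$ is even in $e$, and invariant under common translations and dilations of the $\delta_l$. For fixed $k$ and $\eps_0$, it is bounded and $|\nabla_\delta\varphi_{ij}|\le C/s$. Angular brackets will denote the uniform average over $e$.

\begin{lemma}\label{lem:test}
There exist $\eps_0>0$ and $k_0\ge3$, depending only on $d$, such that for all $k\ge k_0$ and all $\delta$ as above,
\[
\sum_{i\ne j}\big\langle2D_{ij}\varphi_{ij}-\varphi_{ij}^2\big\rangle\ge\Big(1+\frac1{100}\Big)k^2 .
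\]
\end{lemma}

\begin{proof}
Fix $e$. Let $X,Y$ be independent samples from $\{X_1,\dots,X_k\}$, with expectation denoted by $\mathsf E$. Then $\mathsf EX=0$ and $a:=\mathsf EX^2\le1$. Let $D=\frac12(X-Y)(\partial_X-\partial_Y)$. Since $D_{ij}s_e^2=(x_i-x_j)^2/k$, we have
\[
D_{ij}\varphi_{ij}=\Big[D\Phi-\frac{(X-Y)^2}{2k}(X\partial_X+Y\partial_Y)\Phi\Big](X_i,X_j).
\]
Now $|(X\partial_X+Y\partial_Y)\Phi|\le C(1+|XY|)$ and $|X|\le\sqrt k$. The second term in the bracket therefore has mean absolute value at most $C/\sqrt k$. Adding the terms $i=j$ can only decrease the sum. Hence
\[
\frac1{k^2}\sum_{i\ne j}\big(2D_{ij}\varphi_{ij}-\varphi_{ij}^2\big)\ge\mathsf E\big[2D\Phi-\Phi^2\big]-\frac C{\sqrt k} .
\]
Write $\Phi=\Phi_0+\Phi_1/40$, with $\Phi_0=-XY$. Averaging first over one of the two variables, we find
\[
\mathsf E\,D\Phi_0=a,\qquad\mathsf E\,\Phi_0^2=a^2,\qquad\mathsf E\,\Phi_1^2\le4\,\mathsf E(2+XY)^2\le20,
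\]
\[
\mathsf E\,D\Phi_1=\mathsf E\big[g(X)\big(a+(3-a)X^2\big)\big],\qquad\mathsf E\,\Phi_0\Phi_1=2a\,\mathsf E\big[X^2g(X)\big].
\]
By Jensen's inequality, $\mathsf Eg(X)\ge\rme^{-1/2}\ge1/2$. Therefore
\begin{align*}
\mathsf E\big[2D\Phi-\Phi^2\big]&\ge2a-a^2+\frac1{20}\,\mathsf E\big[g(X)\big(a+3(1-a)X^2\big)\big]-\frac1{80}\\
&\ge2a-a^2+\frac a{40}-\frac1{80}.
\end{align*}
The last expression is increasing in $a\in[0,1]$, and equals $1+1/80$ at $a=1$. If $e_1$ is a leading eigenvector of the covariance matrix of the $\delta_l$, then
\[
a\ge\frac{(e\cdot e_1)^2}{(e\cdot e_1)^2+d\,\eps_0}.
\]
The claim follows by averaging over $e$, and taking $\eps_0$ small and $k_0$ large.
\end{proof}

We next introduce the dependence on positions. Define $U_{ij}(x,\delta)$ through its Fourier transform in $x$:
\[
\widehat U_{ij}(\zeta,\delta)=\varphi_{ij}(\zeta/|\zeta|,\delta)\,\widehat v(\zeta).
\]
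It is real, even and smooth in $x$. For $k\le k_1$, it is bounded in $L^2$ and in $C^1$ as a function of $x$, and $|\nabla_\delta U_{ij}|\le C/s$. Let $\theta$ be a smooth radial cutoff, supported in $\{|x|<r\}$, equal to $1$ on $\{|x|\le R\}$, and such that $|\nabla\theta|\le C/r$.

When $i$ and $j$ are the only interacting particles, the expression $\Xi$ of the function $\theta U_{ij}$, evaluated at $x=q_i-q_j$, is
\[
\Xi_{ij}(x,\delta)=-2(\delta_i-\delta_j)^T\nabla^2v(x)\,(\nabla_{\delta_i}-\nabla_{\delta_j})U_{ij}-2|\nabla_x(\theta U_{ij})|^2 .
\]
The Fourier transform of $\nabla^2v$ is $-\zeta\otimes\zeta\,\widehat v$, and $\widehat v$ is radial. Plancherel's formula thus gives
\[
\int\Xi_{ij}\,\dd x\ge2E_v\big\langle2D_{ij}\varphi_{ij}-\varphi_{ij}^2\big\rangle-\frac Cr .
\]
Given $k_1$, Lemma~\ref{lem:test} lets us choose $r$ so large that
\begin{equation}\label{eq:pairs}
\sum_{i<j}\int\Xi_{ij}(x,\delta)\,\dd x\ge\Big(1+\frac1{150}\Big)k^2E_v\qquad\text{for }k_0\le k\le k_1 .
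\end{equation}

\paragraph{Decomposition into cells.}
For $N\ge N_0$, we can divide the box into equal cubes $Q$ of side $\ell$ in such a way that $\bar k=\rho\ell^d\in[100k_0,200k_0]$. Let $k_Q$ be the number of particles in $Q$. Then $\EE k_Q=\bar k$ by translation invariance. By Lemma~\ref{lem:corr}, each moment of $k_Q$ is bounded uniformly in $N$, $\beta$ and small $\rho$. We may therefore fix $k_1$ such that
\begin{equation}\label{eq:moment}
\EE\big[k_Q^2\,\one_{\{k_0\le k_Q\le k_1\}}\big]\ge\bar k^2-k_0^2-\frac{\EE k_Q^3}{k_1}\ge0.999\,\bar k^2 .
\end{equation}
This fixes $r$ as well. Note that $\ell\to\infty$ as $\rho\to0$, while $k_1$ and $r$ stay fixed.

Let $Q'\subset Q$ be the concentric cube whose boundary is at distance $3R$ from $\partial Q$, and let $I_Q$ be the set of particles in $Q'$. Choose a smooth function $\chi_Q$ with values in $[0,1]$ and gradient bounded by $C$. It should vanish within distance $R$ of $\partial Q'$, and equal $1$ beyond distance $2R$. We set
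\[
\psi=\sum_Q\psi_Q,\qquad\psi_Q=\one_{\{k_0\le|I_Q|\le k_1\}}\prod_{l=1}^N\chi_Q(q_l)\sum_{i<j\in I_Q}(\theta U_{ij})\big(q_i-q_j,(\delta_l)_{l\in I_Q}\big).
\]
The function $\psi_Q$ is smooth in $q$, because it vanishes when a particle is near $\partial Q'$. It involves only the particles in $Q$. Hence
\[
\Xi[\psi]=\sum_Q\Xi[\psi_Q],\qquad|\nabla_\delta\psi|^2=\sum_Q|\nabla_\delta\psi_Q|^2 .
\]
Where the product of cutoffs is nonzero, the particles of $I_Q$ interact only with each other. For $i\in I_Q$ we then have $|(H\delta)_i|\le Cs$, where $s^2$ is the variance of $(\delta_l)_{l\in I_Q}$. Consequently, $\Xi[\psi_Q]$ depends only on the particles in $Q$, and
\begin{equation}\label{eq:bounded}
|\psi_Q|\le C,\qquad|\nabla_\delta\psi_Q|\le C/s,\qquad|\Xi[\psi_Q]|\le C(1+k_Q).
\end{equation}
For fixed $q$, we apply Hardy's inequality to $\sqrt f$ in the $d(|I_Q|-1)\ge3$ variables $\delta_l-\bar\delta$, and sum over the cubes. This gives
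\begin{equation}\label{eq:hardy}
\EE|\nabla_\delta\psi|^2\le C\,\mathcal I_\delta .
\end{equation}

Now fix $\delta$, and place $k$ given particles independently and uniformly in $Q$. Then
\[
\Xi[\psi_Q]=\one_{\{k_0\le k\le k_1\}}\sum_{i<j}\Xi_{ij}(q_i-q_j,\delta),
\]
except on the following event: some pair is closer than $r$, and in addition either a second pair is closer than $r$ or a particle is within $5R$ of $\partial Q$. This event has probability at most $Ck^4\ell^{-d-1}$. By \eqref{eq:pairs} and \eqref{eq:bounded}, for almost every $\delta$, the uniform average of $\Xi[\psi_Q]$ is at least
\[
\mathcal A(k)=\ell^{-d}\Big[\Big(1+\frac1{150}\Big)k^2E_v\,\one_{\{k_0\le k\le k_1\}}-\frac{C(1+k)^5}\ell\Big].
\]
For $\rho$ small enough, \eqref{eq:moment} gives
\begin{equation}\label{eq:cell}
\EE\,\mathcal A(k_Q)\ge\Big(1+\frac1{250}\Big)\bar k\rho E_v .
\end{equation}
We now fix such a $\rho$, also small enough that $C\rho\le10^{-4}$ in \eqref{eq:force}. From here on, constants may depend on $\rho$, but not on $N$, $\beta$ or $t$.

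\paragraph{Conclusion of the proof.}
It remains to replace the true law by the uniform average. Let $\mathcal I_Q$ be the part of $\mathcal I_q$ due to the particles lying in $Q$, so that $\sum_Q\mathcal I_Q=\mathcal I_q$. We condition on the labels of the particles in $Q$ and on the positions of all the others.

Suppose that at most $K$ particles lie in $Q$ or within distance $R$ of it. The conditional law under $\overline\mu$ of the positions in $Q$ then has density $1+\mathrm O_K(\beta)$ with respect to the uniform law on $Q^{k_Q}$. Let $\bar f(\delta)$ be the uniform average of $f$ over these positions. It is a probability density. The $L^1$ Poincar\'e inequality on $Q^{k_Q}$ and the Cauchy--Schwarz inequality bound the $L^1$ distance between $f$ and $\bar f$ by $C_K$ times the square root of the conditional value of $\mathcal I_Q$. Since $\Xi[\psi_Q]$ is bounded by $C_K$, its conditional expectation is at least $\mathcal A(k_Q)$, up to these two errors.

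The configurations with more than $K$ such particles contribute an amount that tends to $0$ as $K\to\infty$. This holds uniformly in $N$ and $\beta$, by \eqref{eq:bounded} and the moment bounds. Fixing $K$ large, we deduce from \eqref{eq:cell} that
\[
\EE\,\Xi[\psi_Q]\ge\Big(1+\frac1{300}\Big)\bar k\rho E_v-C\big(\beta+\sqrt{\mathcal I_Q}\big).
\]
There are $N/\bar k$ cubes, and $C\beta^2\sum_Q\sqrt{\mathcal I_Q}\le\beta\mathcal I+C^2\beta^3N$. Inserting these bounds and \eqref{eq:hardy} in \eqref{eq:var}, we obtain
\[
(1+C\beta)\,\mathcal I\ge-2\beta\frac{\dd}{\dd t}\EE\psi+\Big(1+\frac1{300}\Big)\beta^2N\rho E_v-C\beta^3N .
\]
We integrate in time, using $|\psi|\le CN$, \eqref{eq:balance} and \eqref{eq:force}. For $\beta$ small enough, this gives
\[
\mathcal S(t)-\mathcal S(0)\ge\frac{\beta^2N\rho E_v}{400}\,t-CN .
\]
Comparison with \eqref{eq:Sup} yields
\[
\lambda_1\ge\frac{\beta\rho E_v\,N}{400\,(dN+1)}\ge\frac{\beta\rho E_v}{500\,d},
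\]
as claimed. \qed

\subsection{Proof of Corollary~\ref{cor:coupling}}

We treat \eqref{eq:lang}. Let $\iota:\RR^n\to\RR^{2n}$ be the inclusion of the momenta, and set
\[
\mathcal Y_{s,t}=\int_s^tG_{u,t}\,\iota\,\dd u .
\]
Then $\Delta_t=\mathcal Y_{0,t}F$ and $\mathcal Y_{0,t}-\mathcal Y_{s,t}=G_tA_s$, where
\[
A_s=\int_0^sG_u^{-1}\iota\,\dd u=\begin{pmatrix}-\frac{s^2}2\,\mathrm{Id}+\mathrm O(s^3)\\ s\,\mathrm{Id}+\mathrm O(s^2)\end{pmatrix}\qquad\text{as }s\to0 .
\]
For a small deterministic $s$, the square matrix $(A_s,A_{2s})$ is therefore invertible with positive probability.

Fix $\lambda<\lambda'<\lambda_1$. On this event, the largest of $\|\mathcal Y_{0,t}\|$, $\|\mathcal Y_{s,t}\|$ and $\|\mathcal Y_{2s,t}\|$ exceeds $\rme^{\lambda't}$ for all large $t$. By stationarity, $\mathcal Y_{s,t}$ has the same law as $\mathcal Y_{0,t-s}$. Hence $\limsup_t\PP(\|\mathcal Y_{0,t}\|\ge\rme^{\lambda't})>0$. The norms of the $n$ columns of $\mathcal Y_{0,t}$ all have the same law, by symmetry under permutations of the particles and of the axes. This proves the first claim, and the second follows from Markov's inequality.

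For \eqref{eq:ovd}, the argument is the same with $\iota=\mathrm{Id}$, and $A_s$ is itself invertible for small $s$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arnold, L. (1998) \emph{Random Dynamical Systems}. Springer.
\item Bedrossian, J., Blumenthal, A. \& Punshon-Smith, S. (2022) A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. \emph{Invent. Math.}, 227, 429--516.
\item van Beijeren, H., Dorfman, J. R., Posch, H. A. \& Dellago, Ch. (1997) Kolmogorov--Sinai entropy for dilute gases in equilibrium. \emph{Phys. Rev. E}, 56, 5272--5277.
\item Blumenthal, A., Xue, J. \& Yang, Y. (2022) Lyapunov exponents for random perturbations of coupled standard maps. \emph{Comm. Math. Phys.}, 389, 121--151.
\item Blumenthal, A., Xue, J. \& Young, L.-S. (2017) Lyapunov exponents for random perturbations of some area-preserving maps including the standard map. \emph{Ann. of Math.}, 185, 285--310.
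\item Chernov, N. (2000) Entropy values and entropy bounds. In \emph{Hard Ball Systems and the Lorentz Gas} (D. Sz\'asz, ed.). Springer.
\item Conrad, F. \& Grothaus, M. (2010) Construction, ergodicity and rate of convergence of $N$-particle Langevin dynamics with singular potentials. \emph{J. Evol. Equ.}, 10, 623--662.
\item Darshan, S., Eberle, A. \& Stoltz, G. (2024) Sticky coupling as a control variate for sensitivity analysis. arXiv:2409.15500.
\item Fahy, S. \& Hamann, D. R. (1992) Transition from chaotic to nonchaotic behavior in randomly driven systems. \emph{Phys. Rev. Lett.}, 69, 761--764.
\item Flandoli, F., Gess, B. \& Scheutzow, M. (2017) Synchronization by noise. \emph{Probab. Theory Related Fields}, 168, 511--556.
\item Furstenberg, H. (1963) Noncommuting random products. \emph{Trans. Amer. Math. Soc.}, 108, 377--428.
\item Herzog, D. P. \& Mattingly, J. C. (2019) Ergodicity and Lyapunov functions for Langevin dynamics with singular potentials. \emph{Comm. Pure Appl. Math.}, 72, 2231--2255.
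\item Krylov, N. S. (1979) \emph{Works on the Foundations of Statistical Physics}. Princeton University Press.
\item Ledrappier, F. \& Young, L.-S. (1988) Entropy formula for random transformations. \emph{Probab. Theory Related Fields}, 80, 217--240.
\item Leimkuhler, B., Matthews, C. \& Stoltz, G. (2016) The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. \emph{IMA J. Numer. Anal.}, 36, 13--79.
\item Ruelle, D. (1969) \emph{Statistical Mechanics: Rigorous Results}. Benjamin.
\item Sinai, Ya. G. \& Chernov, N. I. (1982) Entropy of a gas of hard spheres with respect to the group of space-time shifts. \emph{Trudy Sem. Petrovsk.}, 8, 218--238.
\item Turaev, D. \& Rom-Kedar, V. (1998) Elliptic islands appearing in near-ergodic flows. \emph{Nonlinearity}, 11, 575--600.
\item Uberuaga, B. P., Anghel, M. \& Voter, A. F. (2004) Synchronization of trajectories in canonical molecular-dynamics simulations: observation, explanation, and exploitation. \emph{J. Chem. Phys.}, 120, 6363--6374.
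\item de Wijn, A. S. (2005) The Kolmogorov--Sinai entropy for dilute systems of hard particles in equilibrium. arXiv:nlin/0501001.
\end{list}

\end{document}
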